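# Hierarchical Clustering without Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized cost function of [Dasgupta, 2016], a pair of points pays its similarity times $f(s)$, where $s$ is the size of the smallest cluster containing both points. We give a randomized polynomial time algorithm that never reads $f$ and returns one tree whose cost is within $O(\log^{3/4} n)$ of the optimum for every nonnegative nondecreasing $f$. As $f$ may grow arbitrarily fast, this requires approximating the layer-$t$ problem of [Roy and Pokutta, 2016], the cheapest partition into parts of at most $t$ points, without exceeding $t$ by even one point. We obtain the ratio $O(\log^{3/4} t)$, where $O(\log t)$ was known. The same method approximates the minimum $b$-balanced cut within $O(\log^{3/4} n)$ for every fixed $b<1/2$, with no loss in balance. To our knowledge these are the first sublogarithmic ratios for these problems on general graphs. The proof combines a reduction showing that the size violation of a small set expansion algorithm can be removed at constant cost with a rounding of a semidefinite relaxation based on Lipschitz extension and heat kernels.

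## 1 Introduction

A *hierarchical clustering* of a set $V$ of $n$ points is a rooted tree $T$ with leaf set $V$. Each node represents the cluster of leaves below it. Given similarities $\kappa(i,j)\ge 0$ and an increasing function $f$, [Dasgupta, 2016] proposed to minimize

$$\operatorname{cost}_f(T)=\sum_{\{i,j\}}\kappa(i,j)\,f\big(|\operatorname{leaves}(T[\operatorname{lca}(i,j)])|\big). \tag{1}$$

The function $f$ expresses which cluster sizes matter. A hierarchy is usually built because the relevant size is unknown, so one would like a tree that is good for all $f$ at once.

[Roy and Pokutta, 2016] write (1) as a sum over *layers*, where layer $t$ asks for a cheap partition into parts of at most $t$ points. They round a spreading metric relaxation of each layer to parts of size $(1+\varepsilon)t$. Such *slack* is common to the rounding algorithms for graph partitioning. It is harmless for $f(x)=x$. For $f(x)=e^x-1$, one of their examples, it multiplies the charge of a cluster by about $e^{\varepsilon t}$. To handle every $f$, the layers must be solved without slack.

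The best known algorithms without slack rest on the tree decompositions of [Räcke, 2008], whose logarithmic loss is unavoidable. In their appendix, Roy and Pokutta single out the $O(\log n)$ ratio for the middle layer as a major open problem. They also ask whether progress on hierarchical clustering would imply progress on every layer. In this work we show that for the generalized cost the two tasks are equivalent up to a factor of $4$, and we obtain a sublogarithmic ratio for both.

### 1.1 Related Work

For $f(x)=x$ the best known ratio is $O(\sqrt{\log n})$ [Charikar and Chatziafratis, 2017; Cohen-Addad et al., 2019], and we do not improve it. No constant ratio is possible under the Small Set Expansion hypothesis [Roy and Pokutta, 2016; Charikar and Chatziafratis, 2017]. For general $f$, the guarantees of Dasgupta and of Charikar and Chatziafratis carry a factor that depends on $f$ and is exponential for $e^x-1$. Roy and Pokutta state an $O(\log n)$ bound for their integer program with any strictly increasing $f$. Their argument compares with an LP whose integrality gap is $\Omega(n)$ for $e^x-1$ (Appendix A), so it needs a growth condition on $f$.

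The layer-$t$ problem is the $\rho$-separator problem of [Even et al., 1999], also called $t$-Edge Separator. With slack it can be approximated within $O(\sqrt{\log n\log(n/t)})$ [Krauthgamer et al., 2009], and so can small set expansion [Bansal et al., 2014]. This is $\Theta(\log n)$ for $t=\sqrt n$. Random walks give guarantees of a different kind, with a square root loss in the conductance [Kwok and Lau, 2012; Oveis Gharan and Trevisan, 2012].

The closest earlier result is the $O(\log t)$ approximation without slack of [E. Lee, 2017]. Lee first finds slightly oversized parts and then splits each of them using Räcke's decomposition. We keep this outline and replace both steps. For balanced cuts, [Arora et al., 2009] obtain $O(\sqrt{\log n})$ by returning a less balanced cut than the one they compete with. Without this concession the best ratio has been $O(\log n)$ [Räcke, 2008], following [Feige and Krauthgamer, 2002].

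### 1.2 Contribution

We give randomized polynomial time algorithms that compute

1. a partition into parts of at most $t$ points, of cost $O(\log^{3/4}t)$ times that of the best such partition (Theorem 5.3);
2. for fixed $b<1/2$, a cut with at least $bn$ points on each side, of weight $O(\log^{3/4}n)$ times that of the best such cut (Theorem 5.4);
3. one tree that approximates (1) within $O(\log^{3/4}n)$ for all nonnegative nondecreasing $f$ (Theorem 6.1).

On graphs excluding a fixed minor, all three ratios become constant (Corollary 6.2).

The main observation is that a bicriteria algorithm is informative when it fails. Suppose we need a cheap set of at least $r$ points and hold one that is too small. We add sparse pieces to it. Either we reach size $r$, or we run out of pieces, and then our set must be close to the unknown optimum. In the second case a minimum cut computation brings its cost back to twice the optimum, and we continue at half the scale. The losses at different scales therefore do not add up.

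This reduction needs a sublogarithmic algorithm for small set expansion at every scale, which we supply in Section 4. We replace the vectors of a semidefinite relaxation by nearby vectors that are Lipschitz in the Euclidean norm. A reweighted heat kernel then finds sets of size $te^{O(\sqrt{\log t})}$, and orthogonal separators reduce the size to $6t/5$.

## 2 Preliminaries

The similarities are symmetric nonnegative integers with sum $K$, and polynomial time means polynomial in the input length. Sums over pairs run over unordered pairs of distinct points. Components refer to the graph of pairs with $\kappa>0$. For $S\subseteq B\subseteq V$ let
$$\delta_B(S)=\sum_{u\in S,\;v\in B\setminus S}\kappa(u,v),\qquad \delta=\delta_V .$$
For a function $y$ on $V$ let $y(S)=\sum_{u\in S}y_u$. Randomized algorithms succeed with high probability. As is customary, we ignore the exponentially small errors made in solving semidefinite programs and computing eigenvectors.

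**Definition 2.1 (Layer-$t$ problem).** For a partition $P$ of $V$, let $\kappa(P)$ be the total similarity of the pairs it separates. The *layer-$t$ problem* is to minimize $\kappa(P)$ over partitions whose parts have at most $t$ points. Its optimum is $\operatorname{OPT}_t$.

**Definition 2.2 (Oracle).** Let $\alpha(t)\ge1$ be nondecreasing. An *$\alpha$-oracle* receives an instance, an integer $t\ge1$, and nonnegative integer *prices* $y_u$, not all zero. It returns a set $U$ with $|U|\le 6t/5$, $y(U)>0$, and
$$\frac{\delta(U)}{y(U)}\le\alpha(t)\,\phi,\qquad\text{where }\ \phi=\min\Big\{\frac{\delta(S)}{y(S)}:\ |S|\le t,\ y(S)>0\Big\}.$$

A finite family of vectors $z_u$ has *negative type* if $d(u,v)=\|z_u-z_v\|^2$ satisfies the triangle inequality. We use two known results on such families.

**Theorem 2.3 [Chang et al., 2024].** *There is a constant $C\ge1$ with the following property. Consider a family of negative type and $\tau>0$ such that every $d$-ball of radius $C\tau$ contains at most $M$ points, where $M\ge2$. Then there is a map $F$ into Euclidean space with $\|F(u)-F(v)\|\le d(u,v)$ for all $u,v$, and*
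$$\|F(u)-F(v)\|\ge \frac{\tau}{C\sqrt{\log M}}\qquad\text{whenever } d(u,v)\ge\tau .$$

This is their theorem on random zero sets, applied with the counting measure. It gives a random set $Z$ such that, whenever $d(u,v)\ge\tau$, with constant probability $u\in Z$ and $d(v,Z)=\Omega(\tau/\sqrt{\log M})$. One takes $F(u)=d(u,Z)\in L_2$. The case $M=n$ is the earlier embedding of [Chawla et al., 2008; J. Lee, 2005]. That case alone gives all our results with $\log n$ in place of $\log t$.

**Theorem 2.4 (Orthogonal separators [Chlamtac et al., 2006; Bansal et al., 2014]).** *Suppose that the vectors $z_u$, $u\in B$, satisfy $\|z_u\|^2\le2$ and, together with $0$, have negative type. Let $m\ge2$. In time polynomial in $|B|$ and $m$ one can sample $U\subseteq B$ such that, for some $p\ge1/\operatorname{poly}(|B|,m)$ and $\Gamma=O(\sqrt{\log(|B|+1)\log m})$,*

1. $\Pr[u\in U]=p\|z_u\|^2$;
2. $\Pr[u,v\in U]\le\Pr[u\in U]/m$ *whenever* $d(u,v)\ge\|z_u\|^2/11$;
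3. $\Pr[U\text{ contains exactly one of }u,v]\le p\,\Gamma\, d(u,v)$.

We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

## 3 Layers and Hierarchical Clusterings

The maximal clusters of $T$ with at most $t$ points partition $V$. Let $L_t(T)\ge\operatorname{OPT}_t$ be the cost of this partition. It separates a pair exactly when the smallest cluster containing the pair has more than $t$ points. Telescoping $f$ gives

$$\operatorname{cost}_f(T)=f(1)K+\sum_{t=1}^{n-1}\big(f(t+1)-f(t)\big)L_t(T). \tag{2}$$

Solutions of different layers need not be nested. The next lemma nests them without enlarging any part, by the doubling argument of incremental approximation [Dasgupta and Long, 2005; Lin et al., 2010].

**Lemma 3.1.** *Given a feasible solution $Q_t$ of the layer-$t$ problem for each $t<n$, one can construct in polynomial time a tree $T$ with $L_t(T)\le4\kappa(Q_t)$ for all $t<n$.*

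*Proof.* Give $t$ the class $\lceil\log_2\kappa(Q_t)\rceil$, or $-\infty$ if $\kappa(Q_t)=0$. For each class $j$ that occurs, let $t_j$ be its smallest member. Let $R_j$ be the common refinement of the partitions $Q_{t_i}$ over the classes $i\le j$. The partitions $R_j$ form a chain. Their parts, together with $V$ and the singletons, are therefore the clusters of a tree $T$.

Let $t$ have class $j$. Every part of $R_j$ is a cluster with at most $t_j\le t$ points, so $L_t(T)\le\kappa(R_j)$. This is $0$ if $j=-\infty$. Otherwise it is at most $\sum_{i\le j}2^i\le2^{j+1}\le4\kappa(Q_t)$. ∎

**Corollary 3.2.** *Let $a\ge1$ be an integer. An $a$-approximation for all layer problems yields one tree that is a $4a$-approximation of (1) for all nonnegative nondecreasing $f$. Conversely, an $a$-approximation of (1) for all strictly increasing $f$ with $f(0)=0$ yields an $a$-approximation for all layer problems.*

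*Proof.* The first claim follows from Lemma 3.1 and (2). For the second, assume $K>0$ and take $f(x)=\mathbf 1[x>t]+x/(2anK)$. The optimum of (1) is at most $\operatorname{OPT}_t+1/(2a)$. The returned tree thus has $L_t(T)\le a\operatorname{OPT}_t+1/2$, and both $L_t(T)$ and $a\operatorname{OPT}_t$ are integers. ∎

## 4 Rounding an SDP relaxation

In this section we construct an oracle with $\alpha(t)=O(\log^{3/4}t)$ for $t\ge2$. For $t=1$ it suffices to inspect the singletons. If some component has at most $t$ points and positive price, we return it. We may thus assume that there is no such component and that $2\le t\le n$.

Let $S^*$ attain $\phi$. By trying all powers of two and keeping the best output, we may assume that the prices are scaled so that $1\le y(S^*)\le2$. We solve the following variant of the relaxation of [Bansal et al., 2014], where $d(u,v)=\|z_u-z_v\|^2$.

$$
\begin{aligned}
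\min\quad&\sum_{\{u,v\}}\kappa(u,v)\,d(u,v)\\
\text{s.t.}\quad&\{z_u\}\cup\{0\}\text{ has negative type},&&(3)\\
&\textstyle\sum_v\langle z_u,z_v\rangle\le t\|z_u\|^2\quad\text{for all }u,&&(4)\\
&\textstyle\sum_v y_v\langle z_u,z_v\rangle\le2\|z_u\|^2\quad\text{for all }u,&&(5)\\
&\textstyle\sum_u y_u\|z_u\|^2\ge1,\qquad\sum_u\|z_u\|^2\le t.&&(6)
\end{aligned}
$$

Constraint (3) implies $\langle z_u,z_v\rangle\ge0$ and $\big|\|z_u\|^2-\|z_v\|^2\big|\le d(u,v)$. The latter gives $\langle z_u,z_v\rangle\ge\|z_u\|^2-d(u,v)$. By (4), for $z_u\ne0$ and $0<\rho<1$,

$$\big|\{v:\ d(u,v)\le\rho\|z_u\|^2\}\big|\le \frac{t}{1-\rho}. \tag{7}$$

Let $\gamma$ be the optimum value. Assigning one unit vector to all of $S^*$ and $0$ elsewhere shows $\gamma\le2\phi$. Also $\gamma>0$. Otherwise the vectors would be constant on components, and (4) and (6) would give a component with positive price and at most $t$ points.

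Write $\operatorname{vol}(S)=\sum_{\{u,v\}\subseteq S}\kappa(u,v)d(u,v)$. We first pass to vectors of comparable length.

**Lemma 4.1.** *One can find $W\subseteq V$ with $k:=y(W)>0$ and rescale all vectors by a common factor so that $1\le\|z_u\|^2\le2$ on $W$ and*
$$\delta(W)\le6\gamma k,\qquad \operatorname{vol}(W)\le6\gamma k,\qquad |W|\le6tk .$$

*Proof.* For $s>0$ let $W_s=\{u: s\le\|z_u\|^2<2s\}$. A point $u$ lies in $W_s$ exactly when $s\in(\|z_u\|^2/2,\|z_u\|^2]$. The set of $s$ for which $W_s$ separates $u$ and $v$ has measure at most $\frac32d(u,v)$. Hence
$$\int_0^\infty\Big(\frac{\delta(W_s)}{\gamma}+\frac{\operatorname{vol}(W_s)}{s\gamma}+\frac{|W_s|}{t}\Big)ds\le\frac32+\ln2+\frac12<3\le6\int_0^\infty y(W_s)\,ds .$$
For some $s$ the integrand on the left is smaller than $6y(W_s)$. It suffices to test the values $\|z_u\|^2$ and $\|z_u\|^2/2$. Take $W=W_s$ and divide the vectors by $\sqrt s$. ∎

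From now on $z$, $d$ and $\operatorname{vol}$ refer to the rescaled vectors. They still satisfy (3), (4), (5) and (7).

The distance $\|z_u-z_v\|$ is the square root of $d(u,v)$. The next lemma removes this square root while moving each vector only slightly. Kirszbraun's theorem was combined with embeddings of negative type metrics in [Arora et al., 2008].

**Lemma 4.2.** *One can compute vectors $g_u$, $u\in W$, such that*
$$\|g_u-z_u\|\le\tfrac14\quad\text{and}\quad\|g_u-g_v\|\le\Lambda\, d(u,v),\qquad\text{where }\Lambda=O(\sqrt{\log t}).$$

*Proof.* After squaring, these conditions are linear in the joint Gram matrix of the $z_u$ and $g_u$. They form a semidefinite program, so it suffices to prove that a solution exists.

Let $\tau=\min\{1/256,1/(2C)\}$. By (7), balls of radius $C\tau$ in $W$ contain at most $2t$ points. Let $F$ be given by Theorem 2.3 and put $a=\tau/(C\sqrt{\log 2t})$. If $\|F(u)-F(v)\|<a$, then $\|z_u-z_v\|<\sqrt\tau$. Since inner products are nonnegative, we always have $\|z_u-z_v\|\le2$. Thus
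$$\|z_u-z_v\|\le\sqrt\tau+\frac2a\|F(u)-F(v)\| .$$

Let $N\subseteq W$ be a maximal set whose images under $F$ are at pairwise distance at least $a\sqrt\tau$. The map $F(v)\mapsto z_v$, $v\in N$, is $(3/a)$-Lipschitz. Extend it to a map $G$ by Kirszbraun's theorem, and set $g_u=G(F(u))$ and $\Lambda=3/a$. The second condition is then immediate. Each $u\in W$ has some $v\in N$ with $\|F(u)-F(v)\|<a\sqrt\tau$. Therefore
$$\|g_u-z_u\|\le\|g_u-z_v\|+\|z_v-z_u\|\le3\sqrt\tau+\sqrt\tau\le\tfrac14 .\qquad∎$$

Put $\sigma=\sqrt{\log t}$ and $\lambda=7\Lambda\gamma$. On $W$ define positive lengths and masses by
$$\ell(u,v)=\Lambda\Big(d(u,v)+\frac{\gamma k}{K}\Big),\qquad \mu_u=y_u+\frac1t+\frac1\lambda\sum_{v\in W\setminus\{u\}}\kappa(u,v)\ell(u,v).$$
Lemma 4.1 gives

$$\sum_{\{u,v\}\subseteq W}\kappa(u,v)\ell(u,v)\le\lambda k,\qquad \mu(W)\le9k. \tag{8}$$

We now find a sparse set that is too large by a factor of only $O(e^\sigma)$. The passage from many small eigenvalues to a small set through the trace of the heat kernel follows [Arora et al., 2015; O'Donnell and Witmer, 2012]. Using the conductances $\kappa/\ell$ makes the resulting bound linear in $\gamma$.

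**Lemma 4.3.** *Given $R\subseteq W$ with $y(R)\ge k/2$, one can find a nonempty $B\subseteq R$ with*
$$|B|=O(te^\sigma)\qquad\text{and}\qquad\delta_R(B)\le O(\gamma\log^{3/4}t)\,\mu(B).$$

*Proof.* Norms of functions on $R$ are taken with respect to $\mu$. Define
$$(Ah)_u=\frac1{\mu_u}\sum_{v\in R\setminus\{u\}}\frac{\kappa(u,v)}{\ell(u,v)}(h_u-h_v),\qquad \mathcal E(h)=\sum_{\{u,v\}\subseteq R}\frac{\kappa(u,v)}{\ell(u,v)}(h_u-h_v)^2 .$$
The operator $A$ is self-adjoint on $L_2(R,\mu)$ and has quadratic form $\mathcal E$.

*Counting small eigenvalues.* Let $q$ be the number of eigenvalues of $A$ that are at most $16\lambda$. Since $\|g_u-g_v\|\le\ell(u,v)$, the energies of the coordinate functions of $g$ sum to at most $\lambda k$ by (8). Project each coordinate function onto the first $q$ eigenvectors. We obtain vectors $g'_u$ that span a space $H$ of dimension at most $q$ and satisfy $\sum_{u\in R}\mu_u\|g_u-g'_u\|^2\le k/16$.

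By Lemma 4.2, $\operatorname{dist}(z_u,H)^2\le\frac18+2\|g_u-g'_u\|^2$. Let $\Pi$ be the projection onto $H$. Using $\|z_u\|^2\ge1$ and $y_u\le\mu_u$, we get
$$\sum_{u\in R}y_u\|\Pi z_u\|^2\ge\frac78\,y(R)-\frac k8\ge\frac k4 .$$
The operator $\sum_{u\in R}y_uz_uz_u^{\top}$ has the same nonzero eigenvalues as the matrix $(y_v\langle z_u,z_v\rangle)_{u,v\in R}$. This matrix is nonnegative and has row sums at most $4$ by (5). The left side above is therefore at most $4q$, and so $q\ge k/16$.

*Finding a concentrated function.* Let $\Theta(\beta)=\operatorname{tr}e^{-\beta A}$ and fix $\beta=\sigma/(16\lambda)$. Then $\Theta(\beta)\ge ke^{-\sigma}/16$, while $\Theta(0)=|R|\le6tk$. Since $\log\Theta$ is convex,
$$-\frac{\Theta'(\beta)}{\Theta(\beta)}\le\frac1\beta\log\frac{\Theta(0)}{\Theta(\beta)}\le\frac{16\lambda(\log(96t)+\sigma)}{\sigma}=:\nu=O(\lambda\sqrt{\log t}).$$

For $w\in R$ let $h^w=e^{-\beta A/2}(\mathbf 1_w/\sqrt{\mu_w})$. The off-diagonal entries of $A$ are nonpositive and $A\mathbf 1=0$, so $h^w\ge0$ and $\|h^w\|_1=\sqrt{\mu_w}$. The functions $\mathbf 1_w/\sqrt{\mu_w}$ form an orthonormal basis. Together with (8) this gives
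$$\sum_w\|h^w\|_2^2=\Theta(\beta),\qquad\sum_w\mathcal E(h^w)\le\nu\,\Theta(\beta),\qquad\sum_w\|h^w\|_1^2\le144e^\sigma\Theta(\beta).$$
By averaging, some $h=h^w$ satisfies
$$\frac{\mathcal E(h)}{\nu}+\frac{\|h\|_1^2}{144e^\sigma}\le2\|h\|_2^2 .$$

Let $\theta=\|h\|_2^2/(4\|h\|_1)$ and $\psi=\max\{h-\theta,0\}$. Since $\psi^2\ge h^2-2\theta h$, we have $\|\psi\|_2^2\ge\|h\|_2^2/2$. Hence $\mathcal E(\psi)\le\mathcal E(h)\le4\nu\|\psi\|_2^2$. The support of $\psi$ has mass at most $\|h\|_1/\theta\le1152e^\sigma$. As $\mu_u\ge1/t$, it contains $O(te^\sigma)$ points.

*Choosing a threshold.* By the Cauchy–Schwarz inequality and the definition of $\mu$, with sums over pairs in $R$,
$$\sum\kappa(u,v)|\psi_u^2-\psi_v^2|\le\mathcal E(\psi)^{1/2}\Big(\sum\kappa(u,v)\ell(u,v)(\psi_u+\psi_v)^2\Big)^{1/2}\le\sqrt{8\nu\lambda}\,\|\psi\|_2^2 .$$
For $B_s=\{u:\psi_u^2>s\}$, the left side equals $\int_0^\infty\delta_R(B_s)\,ds$, and $\|\psi\|_2^2=\int_0^\infty\mu(B_s)\,ds$. So some nonempty $B_s$ has $\delta_R(B_s)\le\sqrt{8\nu\lambda}\,\mu(B_s)$. Finally, $\sqrt{8\nu\lambda}=O(\lambda\log^{1/4}t)=O(\gamma\log^{3/4}t)$. ∎

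**Theorem 4.4.** *There is a randomized polynomial time $\alpha$-oracle with $\alpha(t)=O(\log^{3/4}t)$ for $t\ge2$.*

*Proof.* Write $\omega=\log^{3/4}t$. Start with $R_1=W$. While $y(R_i)\ge k/2$, obtain $B_i$ from Lemma 4.3 and set $R_{i+1}=R_i\setminus B_i$. The sets $B_i$ are disjoint and have total price more than $k/2$. By Lemma 4.1 and (8),
$$\sum_i\delta(B_i)\le\delta(W)+2\sum_i\delta_{R_i}(B_i)=O(\omega\gamma k),\qquad\sum_i\operatorname{vol}(B_i)\le6\gamma k .$$
Hence one of them, say $B$, has $y(B)>0$ and

$$\delta(B)+\omega\operatorname{vol}(B)\le O(\omega\gamma)\,y(B). \tag{9}$$

Sample $U\subseteq B$ by Theorem 2.4 with $m=2+20|B|/t$. Here $\log(|B|+1)=O(\log t)$ and $\log m=O(\sigma)$, so $\Gamma=O(\omega)$.

Condition on $u\in U$. By (7), at most $11t/10$ points lie within distance $\|z_u\|^2/11$ of $u$. The expected number of other points in $U$ is at most $|B|/m\le t/20$. By Markov's inequality, $|U|\le6t/5$ with conditional probability at least $1/2$.

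Let $U'=U$ if $|U|\le6t/5$, and $U'=\emptyset$ otherwise. Then
$$\mathbb E\,y(U')\ge\frac p2\,y(B),\qquad\mathbb E\,\delta(U')\le p\,\Gamma\operatorname{vol}(B)+2p\,\delta(B).$$
By (9), $\mathbb E\,\delta(U')\le\zeta\,\mathbb E\,y(U')$ for some positive $\zeta=O(\omega\gamma)$. The variable $y(U')-\delta(U')/(2\zeta)$ is at most $y(B)$ and has mean at least $p\,y(B)/4$. It is therefore positive with probability at least $p/4$. In that event $\delta(U')/y(U')<2\zeta=O(\omega\phi)$. We return the best of polynomially many samples. ∎

## 5 Removing the Slack

In this section the oracle is a black box. The central step is Algorithm 1, which competes with an unknown set $X$ of at least $r$ points. Its step 3 is a minimum cut computation of the kind used for cut improvement by [Andersen and Lang, 2008]. A source is joined to the points of $D$, and a sink to the other points, by edges of weight $6c/\Delta$.

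> **Algorithm 1: Reaching a size bound**
>
> **Input:** a set $D$, an integer $r>|D|$, and numbers $c>0$ and $\Delta\ge1$. Fix $\alpha=\alpha(\lfloor\Delta\rfloor)$.
>
> Repeat the following steps while $|D|<r$, and then return $D$.
>
> 1. Call the oracle on the instance induced by $V\setminus D$, with unit prices and size bound $\lfloor\Delta\rfloor$. Let $U$ be its answer.
> 2. If $\delta_{V\setminus D}(U)\le12\alpha c|U|/\Delta$, replace $D$ by $D\cup U$.
> 3. Otherwise replace $D$ by a set $Y$ minimizing $\delta(Y)+(6c/\Delta)|Y\triangle D|$, and then halve $\Delta$.

**Lemma 5.1.** *Suppose that some set $X$ satisfies $|X|\ge r$, $\delta(X)\le c$ and $|X\triangle D|\le\Delta$. Then Algorithm 1 runs in polynomial time and returns a set $D'$ with*
$$r\le|D'|<r+\tfrac65\Delta,\qquad\delta(D')\le\delta(D)+29\alpha c .$$

*Proof.* A *phase* consists of the iterations with one value of $\Delta$. We claim that $|X\triangle D|\le\Delta$ at the start of every phase, and that $\delta(D)\le2c$ after every execution of step 3.

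Consider a phase that starts with $|X\triangle D|\le\Delta$. At each oracle call $|D|<r\le|X|$, so $X\setminus D$ is nonempty. This set only shrinks during the phase, so it has at most $\lfloor\Delta\rfloor$ points. Its boundary in $V\setminus D$ is at most $c$. The answer of the oracle therefore satisfies
$$\frac{\delta_{V\setminus D}(U)}{|U|}\le\frac{\alpha c}{|X\setminus D|}.$$

If step 3 is reached, this forces $|X\setminus D|<\Delta/12$. Since $|D|<|X|$, we also have $|D\setminus X|<\Delta/12$. Thus $|X\triangle D|<\Delta/6$, and $X$ has objective value at most $2c$ in step 3. The minimizer $Y$ then satisfies
$$\delta(Y)\le2c,\qquad|Y\triangle D|\le\Delta/3,\qquad|Y\triangle X|\le\Delta/2 .$$
This proves the claim.

A phase is entered only when $D\neq X$, hence only when $\Delta\ge1$. So there are $O(1+\log\Delta)$ phases, each with at most $n$ oracle calls. Every iteration increases $|D|$ by at most $6\Delta/5$, which gives the size bound.

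If the last step executed is step 3, the output has boundary at most $2c$. Otherwise consider the last phase. At its start $r-|D|\le|X|-|D|\le\Delta$, so it adds at most $\Delta+6\Delta/5$ points. Since $\delta(D\cup U)\le\delta(D)+\delta_{V\setminus D}(U)$, it increases the boundary by at most $12\cdot\frac{11}5\alpha c\le27\alpha c$. It starts either from the input set or from a set with boundary at most $2c$. ∎

Below we try all powers of two up to $2K$ for $c$ and keep the cheapest feasible output. A run with a wrong guess is abandoned if it would call the oracle with $\Delta<1$.

We next turn the oracle into a partition with slack. The local search is modeled on the expansion moves of [Boykov et al., 2001].

**Lemma 5.2.** *With an $\alpha$-oracle one can find in polynomial time a partition $P$ with parts of at most $6t/5$ points and $\kappa(P)\le8\alpha(t)\operatorname{OPT}_t$.*

*Proof.* Start with the partition into singletons, and stop if $\kappa(P)=0$. Otherwise let $y'_u$ be the total similarity of the separated pairs containing $u$, so that $y'(V)=2\kappa(P)$. Put $y_u=y'_u$ if $y'_u\ge\kappa(P)/n$, and $y_u=0$ otherwise. Then $y(V)\ge\kappa(P)$.

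The boundaries of the parts of an optimal partition sum to $2\operatorname{OPT}_t$. With prices $y$, the oracle therefore returns a set $U$ with
$$\frac{\delta(U)}{y(U)}\le\frac{2\alpha(t)\operatorname{OPT}_t}{\kappa(P)} .$$
If $\delta(U)>y(U)/4$, the desired bound holds and we stop.

Otherwise remove the points of $U$ from their parts, make $U$ a new part, and repeat. Only pairs meeting $U$ are affected. They cost at least $y'(U)/2$ before the move and exactly $\delta(U)$ after it. The cost thus drops by at least $y(U)/4\ge\kappa(P)/(4n)$, so there are $O(n\log(2K))$ moves. ∎

**Theorem 5.3.** *An $\alpha$-oracle yields a $66\alpha(t)$-approximation for the layer-$t$ problem. In particular, for every $t\ge2$ one can find in randomized polynomial time a partition with parts of at most $t$ points and cost $O(\log^{3/4}t)\operatorname{OPT}_t$.*

*Proof.* Apply Lemma 5.2, and consider a part $B$ with $N=|B|>t$. Let $\operatorname{OPT}_t(B)$ be the optimum of the instance induced by $B$. If it is zero, split $B$ into its components. Otherwise take $c$ with $\operatorname{OPT}_t(B)\le c\le2\operatorname{OPT}_t(B)$, and put $r=N-t\le N/6$.

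Some union $X$ of parts of an optimal partition of $B$ satisfies $r\le|X|\le N/2$. Indeed, if one part has at least $r$ points, then so does its complement, and we take the smaller of the two. If not, we collect parts until their union first has at least $r$ points. It then has fewer than $2r$.

Apply Lemma 5.1 inside $B$ with $D=\emptyset$ and $\Delta=N/2\le t$. The output satisfies
$$|B\setminus D'|\le N-r=t,\qquad|D'|<\frac N6+\frac{3N}5<\frac{5N}6\le t .$$
Splitting $B$ along $D'$ costs at most $58\alpha(t)\operatorname{OPT}_t(B)$. Restricting an optimal partition of $V$ to the parts $B$ shows that $\sum_B\operatorname{OPT}_t(B)\le\operatorname{OPT}_t$. The total cost is thus at most $(8+58)\alpha(t)\operatorname{OPT}_t$. The last claim follows from Theorem 4.4. ∎

The method also applies when only two parts are allowed, provided that their sizes can vary over a window of linear width.

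**Theorem 5.4.** *Fix $\varepsilon\in(0,1/2)$ and let $r$ be an integer with $1\le r\le(1/2-\varepsilon)n$. With an $\alpha$-oracle one can find in polynomial time a cut with at least $r$ points on each side, whose weight is within $O(\alpha(n)\,\varepsilon^{-1}\log(2/\varepsilon))$ of the minimum over all such cuts. In particular, minimum $b$-balanced cut has a randomized $O(\log^{3/4}n)$-approximation for every fixed $b<1/2$.*

*Proof.* A feasible cut of weight zero, if one exists, is found by a subset sum computation on the component sizes. Otherwise let $X$ be the smaller side of an optimal cut and take $c$ with $\delta(X)\le c\le2\delta(X)$. Put $s=\varepsilon n/2$ and $\eta=\alpha(n)c/s$.

Start with the single block $V$, and call a block *large* if it has more than $s$ points. On each large block $B$ with $|B|\ge2$, call the oracle with unit prices and size bound $\lfloor|B|/2\rfloor$. If its answer satisfies $\delta_B(U)\le\eta|U|$, split $B$ into $U$ and $B\setminus U$ and continue with both.

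Charge each split to the points of $U$. Since $|U|\le3|B|/5$, each point is charged $O(\log(2/\varepsilon))$ times. Every union of final blocks therefore has boundary $O(\eta n\log(2/\varepsilon))$, which is within the claimed ratio.

In a final large block $B$, let $Y_B$ be the smaller of $B\cap X$ and $B\setminus X$. As $B$ was not split, $|Y_B|\le(s/c)\,\delta_B(Y_B)$. Hence $\sum_B|Y_B|\le s$. There are fewer than $2/\varepsilon$ large blocks, so we can guess the union $D$ of those with $Y_B=B\setminus X$. It satisfies $|D|\le n/2+s\le n-r$.

While $|D|<r$, add to $D$ blocks that are not large. If $D$ reaches size $r$, it is feasible, because $r+s\le n-r$. Otherwise all these blocks have been added, and $|X\setminus D|\le s$. As $|D|<|X|$, we get $|X\triangle D|\le2s$. Lemma 5.1 with $\Delta=2s$ then gives a set of size between $r$ and $r+12s/5\le n-r$, at an additional cost of at most $29\alpha(n)c$. ∎

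## 6 Generalized Cost Function

We can now assemble the hierarchy.

> **Algorithm 2: One hierarchical clustering for all $f$**
>
> 1. Let $Q_1$ be the partition into singletons.
> 2. For $2\le t<n$, compute $Q_t$ by Theorem 5.3.
> 3. Return the tree of Lemma 3.1.

**Theorem 6.1.** *Algorithm 2 runs in polynomial time. With high probability its output satisfies $L_t(T)\le O(\log^{3/4}t)\operatorname{OPT}_t$ for all $2\le t<n$. In that event, for every nonnegative nondecreasing $f$,*
$$\operatorname{cost}_f(T)\le O(\log^{3/4}n)\,\min_{T'}\operatorname{cost}_f(T'),$$
*where the constant does not depend on $f$.*

*Proof.* The bounds on $L_t(T)$ follow from Theorem 5.3 and Lemma 3.1. Also $L_1(T)=K=\operatorname{OPT}_1$. Every tree $T'$ has $L_t(T')\ge\operatorname{OPT}_t$, and all coefficients in (2) are nonnegative. ∎

Sections 3 and 5 call the oracle only on induced subgraphs. For graphs excluding a fixed minor, [Bansal et al., 2014] approximate $\min\{\delta(S)/y(S):|S|\le t\}$ within a constant factor, using sets of at most $(1+\varepsilon)t$ points. Their assumption $t\le n/2$ can be met by adding isolated points of price zero. This is an $O(1)$-oracle, and we obtain the following.

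**Corollary 6.2.** *If the graph of pairs with positive similarity excludes a fixed minor, then Theorems 5.3, 5.4 and 6.1 hold with constant ratios.*

## 7 Discussion

We have not improved the ratio for minimum bisection. The layer-$(n/2)$ problem allows more than two parts, so it is a relaxation of bisection. For even $n$, Theorem 5.3 gives, after merging small parts, at most three parts of at most $n/2$ points each, at $O(\log^{3/4}n)$ times the cost of a minimum bisection. Two equal parts would require Algorithm 1 to hit its target exactly, and its analysis relies on the freedom to overshoot.

The exponent $3/4$ comes entirely from Section 4. It balances the loss $\log t/\sqrt\sigma$ of the heat kernel step against the loss $\sqrt{\sigma\log t}$ of the orthogonal separators. Any better oracle would improve all three results with only a constant overhead. The natural target is $O(\sqrt{\log n})$, which would match the best ratio known for $f(x)=x$.

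## References

- Andersen, R. and Lang, K. (2008). An algorithm for improving graph partitions. *SODA*.
- Arora, S., Barak, B., and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62(5).
- Arora, S., Lee, J. R., and Naor, A. (2008). Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.* 21(1).
- Arora, S., Rao, S., and Vazirani, U. (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56(2).
- Bansal, N., Feige, U., Krauthgamer, R., Makarychev, K., Nagarajan, V., Naor, J., and Schwartz, R. (2014). Min-max graph partitioning and small set expansion. *SIAM J. Comput.* 43(2).
- Boykov, Y., Veksler, O., and Zabih, R. (2001). Fast approximate energy minimization via graph cuts. *IEEE TPAMI* 23(11).
- Chang, A., Naor, A., and Ren, K. (2024). Random zero sets with local growth guarantees. Conference version: Optimal rounding for sparsest cut, *STOC* 2025.
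- Charikar, M. and Chatziafratis, V. (2017). Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*.
- Chawla, S., Gupta, A., and Räcke, H. (2008). Embeddings of negative-type metrics and an improved approximation to generalized sparsest cut. *ACM Trans. Algorithms* 4(2).
- Chlamtac, E., Makarychev, K., and Makarychev, Y. (2006). How to play unique games using embeddings. *FOCS*.
- Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F., and Mathieu, C. (2019). Hierarchical clustering: objective functions and algorithms. *J. ACM* 66(4).
- Dasgupta, S. (2016). A cost function for similarity-based hierarchical clustering. *STOC*.
- Dasgupta, S. and Long, P. (2005). Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.* 70(4).
- Even, G., Naor, J., Rao, S., and Schieber, B. (1999). Fast approximate graph partitioning algorithms. *SIAM J. Comput.* 28(6).
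- Feige, U. and Krauthgamer, R. (2002). A polylogarithmic approximation of the minimum bisection. *SIAM J. Comput.* 31(4).
- Krauthgamer, R., Naor, J., and Schwartz, R. (2009). Partitioning graphs into balanced components. *SODA*.
- Kwok, T. C. and Lau, L. C. (2012). Finding small sparse cuts locally by random walk. arXiv:1204.4666.
- Lee, E. (2017). Partitioning a graph into small pieces with applications to path transversal. *SODA*. arXiv:1607.05122.
- Lee, J. R. (2005). On distance scales, embeddings, and efficient relaxations of the cut cone. *SODA*.
- Lin, G., Nagarajan, C., Rajaraman, R., and Williamson, D. (2010). A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.* 39(8).
- O'Donnell, R. and Witmer, D. (2012). Markov chain methods for small-set expansion. arXiv:1204.4688.
- Oveis Gharan, S. and Trevisan, L. (2012). Approximating the expansion profile and almost optimal local graph clustering. *FOCS*.
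- Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
- Roy, A. and Pokutta, S. (2016). Hierarchical clustering via spreading metrics. arXiv:1610.09269.

## A Integrality gap of the spreading metric relaxation

The LP of [Roy and Pokutta, 2016] for the generalized cost has pseudometrics $x^1\ge\dots\ge x^{n-1}$ with values in $[0,1]$, subject to
$$\sum_{j\in S}x^t_{ij}\ge|S|-t\qquad\text{for all } t \text{ and all } i\in S\subseteq V .$$
It minimizes $\sum_t(f(t)-f(t-1))\sum_{\{i,j\}}\kappa(i,j)x^t_{ij}$. In the integral solution given by a tree, a pair whose smallest cluster has $s$ points pays $f(s-1)$ times its similarity.

**Lemma A.1.** *For $f(x)=e^x-1$ this LP has integrality gap $\Omega(n)$, even on unweighted graphs.*

*Proof.* Let $n=2m$ and join two $m$-cliques by one edge. The graph is connected, so in every tree the smallest cluster of some edge is $V$. Every integral solution thus costs at least $e^{n-1}-1$.

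For $t<m$ set $x^t_{ij}=1$ on all distinct pairs. For $t\ge m$ set $x^t_{ij}=0$ inside the cliques and $x^t_{ij}=(n-t)/m$ between them. These are nonincreasing pseudometrics, and the spreading constraints clearly hold for $t<m$. For $t\ge m$, suppose that $S$ has $a$ points outside the clique of $i$. Then $|S|\le m+a$, and
$$\sum_{j\in S}x^t_{ij}-(|S|-t)\ge\frac{a(2m-t)}m-(m+a-t)=(t-m)\Big(1-\frac am\Big)\ge0 .$$
The value of this solution is at most $n^2e^m+\sum_{t=m}^{n-1}e^t(n-t)/m=O(e^n/n)$. ∎
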